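# A RANDOMIZED ESTIMATOR WITH NONNEGATIVE VALUE OF DATA FOR ALL FINITE-SCENARIO STOCHASTIC PROGRAMS, WITH APPLICATION TO LIKELIHOOD ROBUST OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether scenario probabilities can be estimated so that one more observation never hurts, whatever problem is later solved with them. For $n$ scenarios and independent, identically distributed (i.i.d.) data, we construct a randomized estimator with this property. For every true distribution, every $N$, and every program that attains its minimum, the true cost of the resulting decision is stochastically no larger with $N+1$ observations than with $N$. For costs in $[0,1]$, the expected optimality gap is $O(n\log n/\sqrt N)$. Any estimator with the property, even in expectation only, has worst-case gap $\Omega(\min\{1,n/\sqrt N\})$. No consistent estimator has the property without randomization, or on a countably infinite scenario set. We also obtain a likelihood robust program with exact coverage at every sample size, whose optimal value, given coverage, is stochastically nonincreasing.

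## 1 INTRODUCTION AND MOTIVATION

The scenario probabilities of a stochastic program usually come from data, and one estimate often feeds many models. A planner who pays for another observation expects better decisions in return. Love and Bayraksan (2013) study this value of data for the two-stage likelihood robust linear program (LRLP-2), which builds on Wang, Glynn, and Ye (2016). They identify observations that lower the worst-case cost and estimate the chance of drawing one; see also Bayraksan and Love (2015). This leaves open the underlying question of whether more data lead to decisions that are better under the true distribution.

For a Bayesian, the answer is yes in every decision problem, on average over the prior (Blackwell 1953; Good 1967). Under a fixed true distribution it can be no. Loog, Viering, and Mey (2019) show that the expected true cost of sample average approximation (SAA) can rise at arbitrarily large sample sizes. Besbes and Mouchtaki (2023) find that its worst-case performance in the newsvendor problem is not monotone. Aigner et al. (2026) give an example in which one observation raises a robust optimal value.

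Viering, Mey, and Loog (2019) ask how such behavior can be avoided. Pestov (2022) gives a consistent monotone rule for binary classification. Mhammedi (2021) obtains monotonicity with high probability for a given bounded loss. Börgers, Morales, and Sarin (2004) study reinforcement rules that improve the expected payoff at each step. The work closest to ours is that of Bousquet et al. (2022), who make any multiclass classifier monotone in expectation.

Each of these rules is built around the loss being minimized. We seek the full analogue of the Bayesian statement: a single estimate, produced before the problem is known, that improves all problems at once. We also compare costs by stochastic dominance, a criterion advocated by Manski and Tetenov (2023). For i.i.d. observations of $n$ scenarios, we provide

1. an explicit randomized estimator under which the true cost is stochastically nonincreasing in the sample size, for all programs and all true distributions;
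2. upper and lower bounds that determine the best worst-case optimality gap of such estimators, for costs in $[0,1]$, within a factor of order $\log n$;
3. proofs that randomization and finiteness are needed for consistency, and that the rate $N^{-1/2}$ is lost if improvement is required conditionally on past data; and
4. a likelihood robust model with exact coverage, whose optimal value is stochastically nonincreasing given coverage.

Moving an estimate along a straight line toward the truth helps in every decision problem. This elementary fact is not ours, and Cheng (2023) studies improvements under the true law for sets of distributions. The difficulty is to move exactly toward a point that is unknown. With two scenarios, randomized binomial confidence bounds achieve this in distribution (Lehmann and Romano 2005, Section 3.5). That argument depends on the order of the real line, so we use a transport construction instead. Its leave-one-out step is modeled on Mak, Morton, and Wood (1999) and on the monotone polynomial approximations of Nacu and Peres (2005).

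Section 2 defines the estimator, and Section 3 proves its two basic properties. Section 4 treats the value of data, and Section 5 the rate of convergence. Section 6 shows that the restrictions are necessary. Section 7 gives a solution method and the robust model, and Section 8 concludes.

## 2 FORMULATION

Let $n\ge2$, and let $\mathcal P$ be the set of probability vectors on $\{1,\dots,n\}$. We write $|y|=\sum_i y_i$, and $e_i$ for the unit vectors.

A *program* consists of a set $X$, a cost vector $f(x)\in\mathbb R^n$ for each $x\in X$, and a choice of optimal solutions

$$x(q)\in\operatorname*{argmin}_{x\in X}\ q\cdot f(x),\qquad q\in\mathcal P,\tag{1}$$

such that $q\mapsto f(x(q))$ is Borel. A two-stage linear program has $f_i(x)=\mathbf cx+h_i(x)$, where $h_i$ is the recourse cost. Integer and nonconvex programs are also allowed. If the true distribution is $p$, the *true cost* of using $q$ is $C_p(q)=p\cdot f(x(q))$, and the optimal value is $z^*=C_p(p)$.

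An *estimator* draws $q_N\in\mathcal P$, for each $N\ge0$, from a law that depends only on $N$ i.i.d. observations from $p$. It is *consistent* if $q_N\to p$ in probability for every $p$. It is *monotone from $N_0$* if

$$\mathbb E_p\,C_p(q_{N+1})\le \mathbb E_p\,C_p(q_N)\tag{2}$$

for all $N\ge N_0$, all $p$, and all programs with bounded costs.

To define our estimator, fix a smooth function $\varphi:\mathbb R\to(0,\infty)$ with

$$\int_0^\infty\varphi=1,\qquad \log\varphi\text{ concave},\qquad |(\log\varphi)'|\le1.\tag{3}$$

One example is $\varphi(u)=e^{-u}$. Conditions (3) imply $\varphi''\le\varphi$. Let $\pi(y)=\prod_i\varphi(y_i)$, and let $\pi_0$ be the probability density equal to $\pi$ on $\mathbb R^n_+$ and to zero elsewhere. For $s\ge0$, put

$$\varepsilon(s)=6s(1+s),\qquad D_N(s)=\bigl(1-\varepsilon(s)/N\bigr)_+ .$$

For $a,t\ge0$, let $\tau(a,t)$ be the nonnegative root $s$ of $as+\varepsilon(s)=t$. For a vector of counts $k$ with $|k|=N-1$ and for $y\in\mathbb R^n_+$, define

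$$m_N(k,y)=\min_i\tau(k_i,Ny_i),\qquad \Phi_N(k,y)=\int_0^{m_N(k,y)}D_N(s)\,\pi\Bigl(y-\frac{sk}{N}\Bigr)ds.\tag{4}$$

Set $\Phi_N=0$ outside $\mathbb R^n_+$.

**The estimator.** Draw $Y_0$ from $\pi_0$. Given $N\ge1$ observations with counts $k$, draw $Y_N$ from

$$\nu_N(y\mid k)=\pi_0(y)-\sum_{i:\,k_i\ge1}\frac{k_i}{N}\,\partial_i\Phi_N(k-e_i,y),\tag{5}$$

where $\partial_i=\partial/\partial y_i$. Report $q_N=Y_N/|Y_N|$.

The idea behind (5) is that a density $\pi_0-p\cdot\nabla\Psi$ with $\Psi\ge0$ arises by pushing the mass of $\pi_0$ in direction $p$. After normalization, this is motion straight toward $p$. One observation supplies the direction without bias, and the other $N-1$ determine how far to push. The factor $D_N$ and the cutoff $m_N$ keep (5) nonnegative for every sample, and they make the push grow with $N$.

## 3 BASIC PROPERTIES OF THE ESTIMATOR

### 3.1 Preliminary Estimates

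Each function $\Phi_N(k,\cdot)$ is Lipschitz and vanishes on the boundary of the orthant. Since $D_N$ has bounded support, (3) shows that $\Phi_N$ and its gradient are bounded almost everywhere by a multiple of $\pi_0$. This justifies the integrations by parts below.

For the rest of this section, fix counts $k$ with $|k|=N\ge1$ and a vector $y$ with positive entries. Let $w=k/N$. Sums weighted by $w_i$ omit the indices with $k_i=0$. Put

$$g(s)=D_N(s)\,\pi(y-sw),\qquad g_i(s)=D_N(s)\,\pi\Bigl(y-sw+\frac sNe_i\Bigr).$$

By (3), $e^{-s}g_i(s)$ is nonincreasing when $k_i\ge1$.

For an index $j$, write $m=\tau(k_j,Ny_j)$. If $k_j\ge1$, also write

$$m^+=\tau(k_j-1,Ny_j),\quad \Delta=m^+-m,\quad b=k_j+5+12m,\quad \rho=\min\{m/k_j,\,1/6\}.$$

**Lemma 1** If $k_j\ge1$ and $D_N(m)>0$, then

$$m/N\le\rho,\qquad 0\le\Delta\le m/b\le\rho,\qquad k_j/b\le(1+12\rho)^{-1}.$$

*Proof.* The first bound follows from $k_j\le N$ and $6m\le\varepsilon(m)<N$. The convex function $(k_j-1)s+\varepsilon(s)$ has slope $b$ at $m$ and increases by exactly $m$ on $[m,m^+]$. Hence $b\Delta\le m$. The other bounds follow from $b\ge k_j+12m$. □

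### 3.2 Nonnegativity

**Proposition 1** The function $\nu_N(\cdot\mid k)$ is a probability density on $\mathbb R^n_+$.

*Proof.* The derivatives in (5) integrate to zero, so only nonnegativity needs proof. After discarding a null set of $y$, we may assume that all the minima below have unique minimizers.

Suppose $D_N(s)>0$, and let $\eta=s/N<1/6$ and $u=y-sw$. From $\varphi''\le\varphi$ and (3),

$$\varphi'(u_i+\eta)-\varphi'(u_i)\le(e^\eta-1)\varphi(u_i).$$

Also $g'(s)=D_N'(s)\pi(u)-D_N(s)\,w\cdot\nabla\pi(u)$. Therefore

$$\sum_iw_i\,\partial_ig_i(s)\le-g'(s)+\bigl[D_N'(s)+e^\eta-1\bigr]\pi(u)\le-g'(s),\tag{6}$$

because $-D_N'(s)\ge12\eta\ge e^\eta-1$. Beyond the support of $D_N$, both ends of (6) vanish.

Let $j$ minimize $\tau(k_i,Ny_i)$ over $i$. For $i\ne j$, we have $m_N(k-e_i,y)=m$, and this upper limit is locally independent of $y_i$. If $k_j\ge1$, then $m'=m_N(k-e_j,y)$ lies in $[m,m^+]$ and satisfies $0\le\partial_jm'\le N/b$.

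Now differentiate (4), integrate (6) over $[0,m]$, and use $g(0)=\pi(y)$. This gives

$$\nu_N(y\mid k)\ge g(m)-E,\qquad E=w_j\int_m^{m'}\partial_jg_j(s)\,ds+w_j\,g_j(m')\,\partial_jm'.$$

If $k_j=0$ or $D_N(m)=0$, then $E=0$. Otherwise, $\partial_jg_j\le g_j$, and for $s\ge m$,

$$g_j(s)\le e^{s-m}g_j(m)\le e^{s-m+m/N}g(m).$$

Lemma 1 then yields

$$E\le g(m)\Bigl[e^{2\rho}-e^{\rho}+\frac{e^{2\rho}}{1+12\rho}\Bigr].$$

The bracket is convex on $[0,1/6]$. It equals $1$ at $\rho=0$ and is less than $0.7$ at $\rho=1/6$. Thus $E\le g(m)$. □

### 3.3 A Leave-One-Out Inequality

**Proposition 2** We have $\sum_iw_i\,\Phi_N(k-e_i,y)\le\Phi_{N+1}(k,y)$.

*Proof.* We compare the integrands first and the upper limits second. Let

$$v=y-\frac{sk}{N+1},\qquad G(s)=D_{N+1}(s)\pi(v),\qquad d_i=\frac sN\Bigl(e_i-\frac{k}{N+1}\Bigr),$$

so that $g_i(s)=D_N(s)\pi(v+d_i)$. Put $a=\nabla\log\pi(v)\in[-1,1]^n$ and $\bar a=w\cdot a$. Then

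$$a\cdot d_i=\frac sN(a_i-\bar a)+\frac{s\bar a}{N(N+1)}.$$

Log-concavity and Hoeffding's lemma give

$$\sum_iw_i\frac{\pi(v+d_i)}{\pi(v)}\le\sum_iw_ie^{a\cdot d_i}\le\exp\Bigl(\frac{s^2}{2N^2}+\frac{s}{N(N+1)}\Bigr)\le\exp\frac{\varepsilon(s)}{N(N+1)}.$$

Where $D_N>0$, we have $\log D_{N+1}-\log D_N\ge\varepsilon/N-\varepsilon/(N+1)$. Using also $\|d_i\|_1\le2s/N$, we obtain

$$\sum_iw_ig_i(s)\le G(s),\qquad g_i(s)\le e^{2s/N}G(s).\tag{7}$$

Choose $j$ with $m^*:=m_{N+1}(k,y)=\tau(k_j,(N+1)y_j)$, and use the notation of Section 3.1 for this $j$. Then $\delta=m^*-m$ is positive. The upper limit $m_N(k-e_i,y)$ is at most $m$ for $i\ne j$, and at most $m^+$ for $i=j$. If $k_j=0$, then (7) finishes the proof. Otherwise, by (7), it suffices to show

$$w_j\int_m^{m^+}g_j\le\int_m^{m^*}G.\tag{8}$$

This is immediate if $D_N(m)=0$. It follows from $w_jg_j\le G$ if $\Delta\le\delta$.

Suppose then that $D_N(m)>0$ and $\delta<\Delta$. The convex function $k_js+\varepsilon(s)$ increases by $y_j$ on $[m,m^*]$ and by $m^+$ on $[m,m^+]$. Comparing secant slopes, and using Lemma 1 and $b\ge k_j+6m$, we get

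$$\frac\delta\Delta\ge\frac{y_j}{m^+}\ge\frac{k_j+6+6m}{N(1+1/b)}\ge\frac{k_j+6m}{N}\ge w_j(1+6\rho).$$

Since $e^{-s}g_j(s)$ is nonincreasing, $g_j(m+t\Delta)\le e^\Delta g_j(m+t\delta)$ for $t\in[0,1]$. On $[m,m^*]$ we have $s\le m^+\le7m/6$, so $g_j\le e^{3\rho}G$ there by (7). Hence

$$w_j\int_m^{m^+}g_j\le w_j\frac\Delta\delta\,e^{\Delta}\int_m^{m^*}g_j\le\frac{e^{4\rho}}{1+6\rho}\int_m^{m^*}G.$$

Finally, $e^{4\rho}\le1+6\rho$ on $[0,1/6]$, by convexity and $e^{2/3}<2$. This proves (8). □

## 4 THE VALUE OF DATA

We can now show that, in distribution, an observation shortens the estimation error without changing its direction.

**Theorem 1** Let $\varphi$ satisfy (3), and let $p\in\mathcal P$. On one probability space there are a random vector $B$ and random numbers $0<L_0\le L_1\le\cdots$ such that $|B|=0$ and $B+L_Np$ has the law of $Y_N$ for each $N$. Thus $q_N$ has the law of

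$$\tilde q_N=p+T_N(\tilde q_0-p),\qquad \tilde q_0=p+B/L_0,\quad T_N=L_0/L_N.\tag{9}$$

For every program, every $N\ge0$, and every $t\in\mathbb R$,

$$\mathbb P_p\bigl(C_p(q_{N+1})>t\bigr)\le\mathbb P_p\bigl(C_p(q_N)>t\bigr).\tag{10}$$

*Proof.* Let $K_N$ be the count vector of $N$ observations. Put $\Psi_0=0$ and $\Psi_N(y)=\mathbb E_p\Phi_N(K_{N-1},y)$. For any function $H$, the multinomial law satisfies

$$\mathbb E_p\Bigl[\frac{K_{N,i}}{N}H(K_N-e_i)\Bigr]=p_i\,\mathbb E_pH(K_{N-1}).$$

Applied to (5), this shows that $Y_N$ has density $\pi_0-p\cdot\nabla\Psi_N$. Applied to Proposition 2, it gives $\Psi_N\le\Psi_{N+1}$ for $N\ge1$. Clearly $\Psi_0\le\Psi_1$ as well.

Write $y=u+\ell p$, with $|u|=0$ and $\ell=|y|$. For almost every $u$,

$$\int_{-\infty}^{\ell}(\pi_0-p\cdot\nabla\Psi_N)(u+tp)\,dt=\int_{-\infty}^{\ell}\pi_0(u+tp)\,dt-\Psi_N(u+\ell p).\tag{11}$$

The last term tends to zero as $\ell\to\infty$. So the law of $Y_N-|Y_N|p$ does not depend on $N$. By (11), the conditional distribution function of $|Y_N|$ given this vector is nonincreasing in $N$. Draw $B$ from the common law, and let all the $L_N$ be conditional quantiles at one independent uniform level. This gives (9).

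If $T_{N+1}=T_N$, the two decisions coincide. Otherwise, $\tilde q_{N+1}=\lambda\tilde q_N+(1-\lambda)p$ with $0<\lambda<1$. Let $d=f(x(\tilde q_{N+1}))-f(x(\tilde q_N))$. Optimality gives

$$\tilde q_{N+1}\cdot d\le0\le\tilde q_N\cdot d,$$

and therefore $p\cdot d\le0$. Thus $C_p(\tilde q_{N+1})\le C_p(\tilde q_N)$ almost surely, which implies (10). □

By (10), the mean, every quantile, and every conditional value-at-risk of the true cost are nonincreasing in $N$. By (9), the estimation error is stochastically nonincreasing in every norm. These statements compare the laws at two sample sizes. They do not assert improvement along each data stream, a point we return to in Proposition 5.

## 5 RATE OF CONVERGENCE

### 5.1 Upper Bound

An estimator that ignores the data also satisfies (10), so we must show that ours learns. Let

$$\kappa=1+n\max_{[0,1]}\varphi,\qquad \mu=\Bigl(\int_0^\infty u^3\varphi(u)\,du\Bigr)^{1/3}.$$

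**Theorem 2** For all $p\in\mathcal P$ and $N\ge1$,

$$\bigl\|(1+L_N)^{-1}\bigr\|_{L^{3/2}}\le13\sqrt{\kappa/N},\qquad \mathbb ET_N\le13(1+n\mu)\sqrt{\kappa/N}.\tag{12}$$

If $\varphi(u)$ is proportional to $\operatorname{sech}(u-1-\log n)$, then every program with costs in $[0,1]$ satisfies

$$\mathbb E_pC_p(q_N)-z^*\le\mathbb E_p\|q_N-p\|_1\le\frac{46\,n(5+\log n)}{\sqrt N}.\tag{13}$$

*Proof.* The bounds (12) are trivial for $N=1$, so let $N\ge2$. Let $U$ be uniform on $[0,1]$ and independent of $Y_0$. Put $V=\min\{U,Y_{0,1},\dots,Y_{0,n}\}$, and define $\sigma\ge0$ by $\varepsilon(\sigma)=NV$. Let $H(\ell)=(1+\ell)^{-3/2}$.

Integrate $H(|y|)$ against (5) by parts. In the $i$th term, substitute $u=y-s(k-e_i)/N$. The condition $s\le m_N(k-e_i,y)$ becomes $\min_lu_l\ge\varepsilon(s)/N$. Since $D_N(s)=\mathbb P(U\ge\varepsilon(s)/N)$, we obtain

$$\mathbb EH(|Y_N|)=\mathbb EH(|Y_0|)+\mathbb E\int_0^\sigma H'\Bigl(|Y_0|+\frac{N-1}{N}s\Bigr)ds.$$

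As $H'\le0$, multiplying the integral by $(N-1)/N$ can only increase it. Hence

$$\mathbb EH(|Y_N|)\le\mathbb EH\Bigl(|Y_0|+\frac{N-1}{N}\sigma\Bigr)\le\mathbb EH(\sigma/2).$$

Now $NV\le24(1+\sigma/2)^2$ and $\mathbb P(V\le v)\le\kappa v$. It follows that

$$\mathbb EH(\sigma/2)\le(24/N)^{3/4}\,\mathbb EV^{-3/4}\le4(24\kappa/N)^{3/4}.$$

This gives the first bound in (12). The second follows from Hölder's inequality, because $T_N\le(1+L_0)/(1+L_N)$ and $\|1+L_0\|_{L^3}\le1+n\mu$.

The hyperbolic secant, once normalized, satisfies (3). Its normalizing integral exceeds $3/2$, and $\operatorname{sech}t\le2e^{-|t|}$. Thus $\kappa\le3$ and $\mu\le1+\log n+16^{1/3}\le4+\log n$. Finally, optimality of $x(q)$ gives

$$C_p(q)-z^*\le(p-q)\cdot\bigl(f(x(q))-f(x(p))\bigr)\le\|q-p\|_1.$$

Since $\|\tilde q_N-p\|_1\le2T_N$, (13) follows. □

Theorems 1 and 2 also apply to a general observation $\xi$ when the cost has the form $\lambda(\xi)\cdot f(x)$ for a known map $\lambda$ into $\mathcal P$. One replaces each $\xi$ by a scenario drawn from $\lambda(\xi)$. This covers costs that are affine in a finite-dimensional statistic with known bounds, such as least squares with bounded data over a compact set.

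### 5.2 Lower Bound

For costs in $[0,1]$, SAA has expected gap at most $\sqrt{n/N}$. We show that the faster growth in $n$ in (13) is the price of monotonicity, even if any fixed number of initial observations is exempted.

**Lemma 2** Let an estimator be monotone from $N_0$, and let $v$ be a bounded vector with $p\cdot v\ge0$. Then, for $N\ge N_0$,

$$\mathbb P_p(q_N\cdot v<0)\le\mathbb P_p(q_{N_0}\cdot v<0).$$

The same holds on a countably infinite scenario set.

*Proof.* Take $X=[0,1]$ and $f_i(x)=(v_i+\delta)x$ with $\delta>0$. For all but countably many $\delta$, ties in (1) have probability zero. The expected true cost is then $(p\cdot v+\delta)\,\mathbb P_p(q_N\cdot v<-\delta)$. Apply (2), divide by $p\cdot v+\delta$, and let $\delta\downarrow0$. □

**Theorem 3** There is a universal constant $c_0>0$ with the following property. If an estimator is monotone from $N_0$ and $N\ge M:=N_0+1$, then some $p$ and some linear program with costs in $[0,1]$ satisfy

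$$\mathbb E_pC_p(q_N)-z^*\ge c_0\min\Bigl\{\frac1M,\ \frac{n}{\sqrt{MN}}\Bigr\}.$$

*Proof.* We first find $p$ and $\zeta\le1$, with $\zeta$ at least a universal multiple of the stated minimum, such that

$$\mathbb P_p\bigl(\|q_N-p\|_1>\zeta\bigr)>1/10.\tag{14}$$

Suppose $n\ge120$, and set

$$\lambda=\frac1{20M},\qquad\eta=\frac{120}{n},\qquad t=\frac{1}{20\sqrt{\lambda N}},\qquad\zeta=\min\Bigl\{\frac\lambda2,\frac{\lambda t}{5\eta}\Bigr\}.$$

Note that $t<1/2$. Let $q^\circ$ have the law of $q_{N_0}$ when every observation is scenario 1. The ratios $q_i^\circ/(1-q_1^\circ)$, $i\ge2$, sum to at most one, where $0/0=0$. After relabeling, we therefore have

$$\mathbb E\,\frac{q_2^\circ+q_3^\circ}{1-q_1^\circ}\le\frac{2}{n-1}\le\frac3n .$$

For $\theta\in[0,1]$, let $p^\theta=(1-\lambda,\lambda\theta,\lambda(1-\theta),0,\dots,0)$ and

$$W_\theta=\Bigl\{q\in\mathcal P:\ |q_2-\theta(q_2+q_3)|>\eta\sum_{i\ge4}q_i\Bigr\}.$$

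On $W_\theta$ we have $(q_2+q_3)/(1-q_1)>\eta/2$. So $\mathbb P(q^\circ\in W_\theta)\le1/20$ by Markov's inequality. Under $p^\theta$, the first $N_0$ observations all equal 1 with probability at least $19/20$. Hence $\mathbb P_{p^\theta}(q_{N_0}\in W_\theta)\le1/10$.

Within $\mathcal P$, the set $W_\theta$ is a disjoint union of two open half-spaces whose defining linear forms vanish at $p^\theta$. Lemma 2 thus gives $\mathbb P_{p^\theta}(q_N\in W_\theta)\le1/10$.

Suppose (14) fails for every $p^\theta$. Then, with probability at least $4/5$ under $p^\theta$,

$$\Bigl|\frac{q_{N,2}}{q_{N,2}+q_{N,3}}-\theta\Bigr|\le\frac{\eta\zeta}{\lambda/2}<\frac t2 .$$

The laws of the sample for $\theta=1/2$ and $\theta=1/2+t$ must then differ by at least $3/5$ in total variation. But the Kullback–Leibler divergence of the second from the first is at most $4N\lambda t^2=1/100$. This contradicts Pinsker's inequality and proves (14).

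If $n<120$, take $t=1/(20\sqrt N)$ and $\zeta=t/2$. The same two-point argument, applied directly to $(\frac12,\frac12,0,\dots)$ and $(\frac12+t,\frac12-t,0,\dots)$, proves (14).

Given $p$ and $\zeta$ satisfying (14), consider the linear program

$$X=\{(u,a):\ |u_i|\le a\le1\text{ for all }i\},\qquad f_i(u,a)=\tfrac15\bigl(2+\zeta a+u_i-p\cdot u\bigr).$$

Its costs lie in $[0,1]$. Whenever $\|q-p\|_1>\zeta$, every solution of (1) has $a=1$ and hence gap $\zeta/5$. The expected gap is therefore at least $\zeta/50$. □

## 6 NECESSITY OF THE RESTRICTIONS

The first result of this section covers every consistent nonrandomized estimator, including SAA. It also covers LRLP-2 with a fixed positive relative likelihood.

**Proposition 3** Let the nonempty closed ambiguity sets $A_N\subseteq\mathcal P$ be nonrandomized functions of the data alone. Suppose that $\max_{q\in A_N}\|q-p\|_1\to0$ in probability for every $p$. Then, for each $N_0$, there are a distribution and a one-variable linear program for which the expected true cost of the minimax decision increases at some $N\ge N_0$.

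*Proof.* Let $u_N=\max_{q\in A_N}q_1$, and consider $p=(\theta,1-\theta,0,\dots)$. Choose $t\in(0,1)$ outside the countable set of values of the $u_N$. Take

$$X=[0,1],\qquad f_i(x)=(\mathbf 1\{i=1\}-t)\,x.\tag{15}$$

The minimax decision is $\mathbf 1\{u_N<t\}$, and its expected true cost is $(\theta-t)\mathbb P_\theta(u_N<t)$. Suppose this cost is always nonincreasing from $N_0$. Letting $\theta\to t$ from both sides gives

$$\mathbb P_t(u_N<t)=\mathbb P_t(u_{N_0}<t),\qquad N\ge N_0.$$

As a function of $t\in(0,1)$, the left side jumps exactly at the values that $u_N$ takes on samples from $\{1,2\}$. The two sides agree off a countable set, so they have the same jumps. On such samples, all $u_N$ with $N\ge N_0$ therefore take values in one finite set. This contradicts $u_N\to\theta$ for $\theta$ outside that set. □

**Proposition 4** On a countably infinite scenario set, no consistent estimator is monotone from any $N_0$.

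*Proof.* Suppose the estimator is monotone from $N_0$. Fix $p$, $N\ge N_0$, $t\in[0,1]$, $\delta\in(0,1)$, and a sign $\sigma$. For a scenario $j$, let

$$p'=(1-\delta)p+\delta e_j,\qquad v=\sigma(e_1-t\mathbf 1)+e_j/\delta .$$

Then $p'\cdot v\ge0$. Apply Lemma 2 at $p'$. Replacing $p'$ by $p$ changes each probability by at most $N\delta$, so

$$\mathbb P_p\bigl(\sigma(q_{N,1}-t)+q_{N,j}/\delta<0\bigr)\le\mathbb P_p\bigl(\sigma(q_{N_0,1}-t)<0\bigr)+2N\delta .$$

Let $j\to\infty$, so that $q_{N,j}\to0$, and then let $\delta\downarrow0$. Using both signs, we find that $q_{N,1}$ and $q_{N_0,1}$ have the same law.

Consistency would thus force $q_{N_0,1}=p_1$ almost surely under every $p$. This is impossible for two distinct distributions with support $\{1,2\}$, because their sample laws are mutually absolutely continuous. □

**Proposition 5** Suppose (2) holds conditionally on the first $N$ observations, for all $N\ge N_0$, all $p$, and all bounded programs. Then $\sqrt N\sup_p\mathbb E_p\|q_N-p\|_1\to\infty$.

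*Proof.* Use (15), with $t$ chosen so that ties have probability zero. Let $\Gamma_N$ be the probability of $q_{N,1}<t$ given the data. Letting $\theta\to t$ from both sides shows that $(\Gamma_N)_{N\ge N_0}$ is a martingale under $\theta=t$. It is bounded, so it converges in $L^2$. Call its mean $\beta$.

Fix $a\in\mathbb R$, and let $\theta_N=t+a/\sqrt N$. The likelihood ratio of $N$ observations under $\theta_N$ and $t$ has second moment at most $\exp(a^2/(t(1-t)))$. By Cauchy–Schwarz,

$$\lim_{M\to\infty}\ \limsup_{N\to\infty}\ \mathbb E_{\theta_N}|\Gamma_N-\Gamma_M|=0 .$$

For fixed $M\ge N_0$, we have $\mathbb E_{\theta_N}\Gamma_M\to\beta$. Thus $\mathbb P_{\theta_N}(q_{N,1}<t)\to\beta$ for every $a$. For one of $a$ and $-a$, the error is therefore at least $|a|/\sqrt N$ with probability at least $1/2-o(1)$. Since $a$ is arbitrary, the claim follows. □

## 7 SOLUTION METHOD AND APPLICATION TO LIKELIHOOD ROBUST OPTIMIZATION

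### 7.1 Drawing the Estimate

Since $\partial_im_N\ge0$, $-\partial_ig_i\le g_i$, and $D_N(s)=0$ for $s\ge\sqrt N$, we have

$$\nu_N(y\mid k)\le\pi_0(y)+\sum_i\frac{k_i}{N}\int_0^{\sqrt N}\pi_0\Bigl(y-\frac{s(k-e_i)}{N}\Bigr)ds .$$

The right side is a mixture of shifted product densities with total mass $1+\sqrt N$. Rejection sampling therefore draws $Y_N$ exactly, using $1+\sqrt N$ proposals on average. Each proposal requires $O(n)$ one-dimensional integrals, which are elementary when $\varphi(u)=e^{-u}$. One then solves the ordinary program (1) once, by any method.

### 7.2 An Exactly Calibrated Robust Program

Take $\varphi(u)=e^{-u}$, and define

$$\Lambda_q(y)=|y|-\min_{i:\,q_i>0}y_i/q_i .$$

Then $e^{-\Lambda_q(y)}=\max_{s\ge0}\pi_0(y-sq)$ is the relative likelihood of the direction $q$ in a shift model for $y$. Requiring it to be at least $\gamma'=e^{-r}$ gives the ambiguity set and robust value

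$$A(y)=\{q\in\mathcal P:\ (|y|-r)\,q\le y\},\qquad z_N=\inf_{x\in X}\ \max_{q\in A(Y_N)}q\cdot f(x).$$

If $|Y_N|\le r$, the inner maximum is the largest scenario cost. Otherwise it is the conditional value-at-risk at level $r/|Y_N|$ under $q_N$. A two-stage linear program therefore remains a linear program (Rockafellar and Uryasev 2000).

Love and Bayraksan (2013) choose $\gamma'$ from an asymptotic $\chi^2_{n-1}$ law. Here a chi-squared law holds exactly.

**Theorem 4** Let $0<\alpha<1$ and $r=\frac12\chi^2_{2n-2,\,1-\alpha}$. For every $p\in\mathcal P$:

(a) $\mathbb P_p(p\in A(Y_N))=1-\alpha$ for all $N\ge0$.

(b) For every program, the law of $z_N$ given $p\in A(Y_N)$ is supported on $[z^*,\infty)$ and is stochastically nonincreasing in $N$.

(c) For costs in $[0,1]$ and $N\ge1$, we have $\mathbb E_p|z_N-z^*|\le13(2n+2+r)\sqrt{(n+1)/N}$.

*Proof.* Use the coupling of Theorem 1. Since $\Lambda_p(y+sp)=\Lambda_p(y)$, the coverage event is the same for all $N$.

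Let $S=\min_{p_i>0}Y_{0,i}/p_i$, attained at the index $J$. Given $(S,J)$, the $n-1$ variables $Y_{0,i}-Sp_i$, $i\ne J$, are independent standard exponentials, by lack of memory. Their sum is $\Lambda_p(Y_0)$. Hence $2\Lambda_p(Y_0)\sim\chi^2_{2n-2}$, which proves (a).

For (b), coverage clearly implies $z_N\ge z^*$. It remains to show that $A(y+sp)\subseteq A(y)$ whenever $s\ge0$ and $p\in A(y)$. If $|y|\le r$, then $A(y)=\mathcal P$. Otherwise $p\le y/(|y|-r)$, and so

$$\frac{y+sp}{|y|+s-r}\le\frac{y}{|y|-r}.\tag{16}$$

This gives the inclusion.

For (c), every $q\in A(y)$ satisfies $q-y/|y|\le(r/|y|)q$. Its total variation distance from $y/|y|$ is thus at most $\min\{1,r/|y|\}\le(1+r)/(1+|y|)$. Therefore

$$|z_N-z^*|\le T_N+\frac{1+r}{1+L_N}.$$

Now apply (12) with $\kappa=n+1$ and $\mu\le2$. □

Theorem 4 concerns the robust value. We do not claim that the true cost of the minimax decision is monotone. For nonnegative costs, however, the decision $x(q_N)$ has both a monotone true cost and a certificate. On the coverage event, if $|Y_N|>r$, then

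$$C_p(q_N)\le\min_{x\in X}\frac{Y_N\cdot f(x)}{|Y_N|-r}.$$

Take this bound to be $+\infty$ when $|Y_N|\le r$. By (16), it too is stochastically nonincreasing given coverage.

## 8 CONCLUSION AND FUTURE WORK

With finitely many scenarios and i.i.d. data, one randomized estimator gives each observation a nonnegative value in every stochastic program and under every true distribution. Up to logarithmic factors, a small worst-case gap $\epsilon$ for costs in $[0,1]$ then requires $n^2/\epsilon^2$ observations, whereas $n/\epsilon^2$ suffice for SAA. The construction also yields a likelihood robust program with exact coverage.

A factor of $\log n$ separates Theorems 2 and 3, and we have not closed it. Our constants are large, and practical use would require sharper choices of $D_N$ and $m_N$. It is also open whether a randomized ambiguity set can combine exact coverage, the rate $N^{-1/2}$, and a monotone true cost for its own minimax decision in every program.
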